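\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Av}{\mathbf{A}}
\newcommand{\Iv}{\mathbf{I}}
\newcommand{\Jv}{\mathbf{J}}
\newcommand{\Kv}{\mathbf{K}}
\newcommand{\Lv}{\mathbf{L}}
\newcommand{\Ov}{\mathbf{O}}
\newcommand{\Sv}{\mathbf{S}}
\newcommand{\Tv}{\mathbf{T}}
\newcommand{\Wv}{\mathbf{W}}
\newcommand{\Zv}{\mathbf{Z}}
\newcommand{\TOv}{\Tv_{\Ov}}
\newcommand{\TLv}{\Tv_{\Lv}}
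\newcommand{\NT}{\mathbf{N}_{\Tv}}
\newcommand{\GT}{G_{\Tv}}
\newcommand{\aux}{Aux(\GT)}
\newcommand{\setN}{\mathcal{N}}
\newcommand{\setX}{\mathcal{X}}

\title{\textbf{A Short Proof of the Graphical Characterization of\\
Candidate Intervention Targets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the output of the Locating Intervention Target (LIT) algorithm of Yang,
Salehkaleybar and Kiyavash, which matches recovered exogenous noises to observed
variables. Their two theorems say that the output is the true target set under
causal sufficiency, and that in general it is the set of children of the noises
in an auxiliary graph. We give a short, self-contained proof of both. It rests on
one identity: intersecting the indicator sets of all observed descendants of a
noise gives the same result as intersecting those of its children. The algorithm
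inspects the first intersection and the auxiliary graph inspects the second. This
replaces the case analysis of the original proof, and it determines the children
of each noise separately. One clause in the printed definition of the auxiliary
graph differs from the clause used in the original proof. We use the latter, and
we show by a two-variable example that the characterization is false with the
former.
\end{abstract}

\section{Introduction}
When a causal system is observed in several environments, the exogenous noises of
some variables may change in distribution from one environment to another. These
variables are the intervention targets, and they are often unknown. A drug may
act on unintended proteins, for instance, or a fault may originate in any of many
services. \citet{yang2024} proposed the LIT algorithm for locating the targets.
It first recovers the changing noises, and then uses conditional independence
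(CI) tests to match them to observed variables.

This paper concerns the two theorems that describe the output $\Kv$ of the
matching phase. Without latent variables, $\Kv$ is the target set
\citep[Theorem~1]{yang2024}. With latent confounders, which may be targets
themselves, $\Kv$ consists of the observed children of the changing noises in an
\emph{auxiliary graph} \citep[Theorem~2]{yang2024}. The second theorem is the
harder one. Its proof treats the two inclusions separately and splits each into
several cases (see Section~\ref{sec:related}).

We attach to each noise one set, computed by an intersection, and say that the
noise \emph{anchors} the variables whose indicator set equals it. Both the
algorithm and the auxiliary graph turn out to be described by anchors. Our
contributions are as follows.
\begin{itemize}
\item We prove that a noise points to an observed variable in the auxiliary graph
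exactly when it anchors that variable and the variable lies in $\Kv$
(Theorem~\ref{th:latent}). The characterization of $\Kv$ follows by taking a
union. Anchors also give the causally sufficient case
(Theorem~\ref{th:sufficient}). The proofs, in Appendix~\ref{app:proofs}, start
from the definition of d-separation and rely on no outside result.
\item We show that the last rule defining the auxiliary graph has to be read as
it is used in the original proof, with a quantifier over the residual set. With
the printed wording, the theorem fails in a model that meets all of its
hypotheses (Remark~\ref{rem:wording} and Example~\ref{ex:wording}).
\end{itemize}

\section{Preliminaries}
Bold letters denote sets of variables, and variables are identified with
vertices.

\textbf{Structural Causal Models.} In a structural causal model (SCM), each
endogenous variable is generated as $X_i:=f_i(P\!A_i,N_i)$ from its parents
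$P\!A_i$ and an exogenous noise $N_i$. The noises are jointly independent, and
the parent relation forms a directed acyclic graph (DAG). The endogenous
variables are split into an observed set $\Ov$ and a latent set $\Lv$.
\emph{Causal sufficiency} means that $\Lv=\emptyset$. We write $An(V)$ for the
set of ancestors of $V$, including $V$ itself.

\textbf{Separation and Inducing Paths.} The vertices of a path are distinct. An
interior vertex is a \emph{collider} if both of its edges on the path point to
it, and a \emph{non-collider} otherwise. A path is \emph{open} given $\Zv$ if no
non-collider lies in $\Zv$ and every collider is an ancestor of a vertex of
$\Zv$. Two vertices outside $\Zv$ are \emph{d-connected} given $\Zv$ if an open
path joins them, and \emph{d-separated} otherwise \citep{pearl1988}. Suppose that
each vertex is declared either \emph{hidden} or \emph{visible}. A path is
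\emph{inducing} if all its non-colliders are hidden and each of its colliders is
an ancestor of an endpoint \citep{verma1990}.

\section{Methodology}
\subsection{Problem definition}
We adopt the setting of \citet{yang2024}. An SCM is observed in several
environments, which share the graph and the functions $f_i$. The target set $\Tv$
consists of the variables whose noise distribution differs between two
environments. Let $\TOv=\Tv\cap\Ov$ and $\TLv=\Tv\cap\Lv$, and let $\NT$ be the
set of noises of the targets. From now on, ``noise'' means a member of $\NT$.

The \emph{augmented graph} $\GT$ has a new vertex $N_t$, with the single edge
$N_t\to X_t$, for every $X_t\in\TOv$. In addition, every latent confounder in
$\TLv$ is replaced by its noise. Noises have no parents. The vertices in
$\Ov\cup\NT$ are visible, and those in $\Lv\setminus\TLv$ are hidden. Paths,
ancestors and d-separation always refer to $\GT$.

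The matching phase is given the noises up to a permutation and component-wise
invertible transformations. Neither affects its tests, so we identify each
recovered noise with the true one.

\begin{assumption}[T-faithfulness]\label{as:faith}
For all $N\in\NT$, $X\in\Ov$ and $\Zv\subseteq(\Ov\cup\NT)\setminus\{N,X\}$, we
have $N\indep X\mid\Zv$ if and only if $\Zv$ d-separates $N$ from $X$.
\end{assumption}

By a \emph{child} of a noise $N$ we mean an observed variable that is reached
from $N$ by a directed path whose interior vertices, if any, are hidden. This is
the usual notion when noises point only to observed variables, which the original
definition of the auxiliary graph presupposes. The wider meaning lets us leave
the hidden vertices unrestricted.

\subsection{Matching Phase}\label{sec:matching}
The \emph{indicator set} $\Iv(X)$ of $X\in\Ov$ is the set of noises that are
marginally dependent on $X$. A collider-free path that starts at a parentless
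vertex is directed. Assumption~\ref{as:faith} therefore gives
$\Iv(X)=An(X)\cap\NT$, and so, for $X,Y\in\Ov$,
\begin{equation}\label{eq:mono}
Y\in An(X)\quad\Longrightarrow\quad\Iv(Y)\subseteq\Iv(X).
\end{equation}
The \emph{class}, the \emph{possible parent set} and the \emph{residual set} of
$X$ are, respectively,
\begin{gather*}
\setX(X)=\{Y\in\Ov:\Iv(Y)=\Iv(X)\},\qquad
\Sv(X)=\{Y\in\Ov:\Iv(Y)\subsetneq\Iv(X)\},\\
\setN(X)=\Iv(X)\setminus\textstyle\bigcup_{Y\in\Sv(X)}\Iv(Y).
\end{gather*}
All three depend on $X$ only through $\Iv(X)$. LIT
\citep[Algorithm~1]{yang2024} decides whether $X$ belongs to $\Kv$ as follows.
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Reject $X$ if $\setN(X)=\emptyset$. If latent confounders are allowed,
also reject $X$ if
\begin{equation}\label{eq:A}
\forall N\in\setN(X)\ \ \exists Y\in\Ov:\quad
N\in\Iv(Y)\ \text{ and }\ \Iv(X)\not\subseteq\Iv(Y).\tag{A}
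\end{equation}
\item If $X$ survives Step 1 and $\setX(X)=\{X\}$, accept $X$.
\item Suppose that $X$ is still undecided. Under causal sufficiency, $\setN(X)$
is a singleton $\{N\}$, as we will check, and $X$ is accepted exactly when
\begin{equation}\label{eq:C1}
N\indep Y\mid\{X\}\cup\Sv(X)\qquad\text{for all }Y\in\setX(X)\setminus\{X\}.
\tag{C1}
\end{equation}
If latent confounders are allowed, $X$ is accepted unless
\begin{equation}\label{eq:C2}
\exists N\in\setN(X)\ \ \exists\Wv\subseteq(\setX(X)\cup\Sv(X))\setminus\{X\}:
\quad N\indep X\mid\Wv\cup(\Iv(X)\setminus\{N\}).\tag{C2}
\end{equation}
\end{enumerate}

\subsubsection{Anchors}
\begin{definition}[Anchor]
For a noise $N$, let
\[
\Jv(N)=\bigcap_{Y\in\Ov:\ N\in\Iv(Y)}\Iv(Y),
\]
where an empty intersection is $\NT$. We say that $N$ \emph{anchors} $X\in\Ov$ if
$N\in\Iv(X)=\Jv(N)$.
\end{definition}

Thus $N$ anchors $X$ when $\Iv(X)$ is the least indicator set containing $N$.

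\begin{proposition}\label{prop:anchor}
Under Assumption~\ref{as:faith}, the following hold for $N\in\NT$ and $X\in\Ov$.
\begin{enumerate}[(a)]
\item If $N\in\Iv(X)$, then $N$ has a child $Y\in An(X)$. If moreover
$N\in\setN(X)$, then $\Iv(Y)=\Iv(X)$.
\item $\Jv(N)=\bigcap_{Y\text{ a child of }N}\Iv(Y)$. In particular, for
$X_t\in\TOv$, the variables anchored by $N_t$ are those in $\setX(X_t)$.
\item Every anchor of $X$ lies in $\setN(X)$. If latent confounders are allowed,
$X$ survives Step 1 if and only if it has an anchor.
\end{enumerate}
\end{proposition}

Part (c) expresses the first step of the algorithm in terms of anchors. Part (b)
will do the same for the auxiliary graph.

\subsubsection{Matching phase under causal sufficiency}
\begin{theorem}[{\citealp[Theorem~1]{yang2024}}]\label{th:sufficient}
If $\Lv=\emptyset$ and Assumption~\ref{as:faith} holds, then $\Kv=\Tv$.
\end{theorem}

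The reason is that the classes surviving Step 1 are the classes of the targets,
and that \eqref{eq:C1} singles out the target in each.

\subsubsection{Matching phase in the presence of latent confounders}
To interpret \eqref{eq:C2} we use a special case of
\citet[Lemma~3]{verma1990}, which we also prove.

\begin{proposition}\label{prop:inducing}
Let $X\in\Ov$ and $N\in An(X)\cap\NT$, and let $\Av$ be the set of visible
vertices in $An(X)\setminus\{N,X\}$. The following are equivalent.
\begin{enumerate}[(i)]
\item An inducing path joins $N$ to $X$.
\item $N$ and $X$ are d-connected given every set of other visible vertices.
\item $N$ and $X$ are d-connected given $\Av$.
\end{enumerate}
\end{proposition}

\begin{definition}[Auxiliary graph]\label{def:aux}
Start from $\GT$, with an edge from each noise to each of its children. The graph
$\aux$ results from the following rules.
\begin{enumerate}[(a),leftmargin=*]
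\item For each $X_t\in\TOv$ and each $X\in\Ov$ with $\Iv(X)=\Iv(X_t)$, insert
$N_t\to X$ if an inducing path joins $N_t$ to $X$.
\item Let $N$ be the noise of a variable in $\TLv$.
\begin{enumerate}[(i)]
\item For each child $Y$ of $N$, delete $N\to Y$ unless
$\Iv(Y)\subseteq\Iv(Y')$ for all children $Y'$ of $N$.
\item For each edge $N\to Y$ to a child that remains, and each $X\in\Ov$ with
$\Iv(X)=\Iv(Y)$, insert $N\to X$ if every noise in $\setN(Y)$ has an inducing
path to $X$, and delete $N\to X$ otherwise.
\end{enumerate}
\end{enumerate}
We write $Ch_{\aux}(N)$ for the set of $X\in\Ov$ such that $N\to X$ is an edge of
$\aux$.
\end{definition}

\begin{theorem}\label{th:latent}
Suppose that latent confounders are allowed and that Assumption~\ref{as:faith}
holds. Then every noise $N$ satisfies
\begin{equation}\label{eq:edges}
Ch_{\aux}(N)=\{X\in\Kv: N\text{ anchors }X\}.
\end{equation}
Moreover, $\Kv=\bigcup_{N\in\NT}Ch_{\aux}(N)$, and $\TOv\subseteq\Kv$.
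\end{theorem}

The formula for $\Kv$ is Theorem~2 of \citet{yang2024}. Equation~\eqref{eq:edges}
shows in addition that the edges from noises to observed variables in $\aux$ can
be computed from $\Kv$ and the indicator sets, with no further CI test.

\begin{remark}\label{rem:wording}
In \citet[Definition~1]{yang2024}, rule (b)(ii) is printed with a different
quantifier. It ranges over those parents of $Y$ that are noises of latent
targets, instead of over $\setN(Y)$. The proof there applies the rule with the
residual set in both directions: see cases (iii) and (iv) of sufficiency, and the
last case of necessity, in their Appendix~D.6. Definition~\ref{def:aux} follows
that usage. The two versions agree when $\TLv=\emptyset$. In general the printed
version makes the formula for $\Kv$ false, as the next example shows.
\end{remark}

\begin{example}\label{ex:wording}
Let $\Ov=\{X_1,X_2\}$, let $H$ be a latent confounder, and let
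\[
X_1:=N_1+H^2,\qquad X_2:=H+X_1^2 .
\]
Here $N_1$ and $H$ are independent centered Gaussians whose variances change
across environments. Thus $\Tv=\{X_1,H\}$, and $\GT$ has the edges $N_1\to X_1$,
$H\to X_1$, $H\to X_2$ and $X_1\to X_2$. This model is T-faithful
(Appendix~\ref{app:example}).

Both observed variables have indicator set and residual set $\{N_1,H\}$. LIT
accepts $X_1$, and it rejects $X_2$ because $N_1\indep X_2\mid X_1,H$. Rule
(b)(i) retains $H\to X_2$. The printed rule (b)(ii) also retains it, since it
asks for an inducing path only from $H$. So $X_2$ would be a child of a noise
without belonging to $\Kv$. Definition~\ref{def:aux} deletes this edge, because
$N_1$ has no inducing path to $X_2$.
\end{example}

\section{Comparison with previous work}\label{sec:related}
\citet{jaber2020} and \citet{varici2022} locate targets up to adjacency in a
maximal ancestral graph, assuming that no latent confounder is a target.
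\citet{yang2024} refine that description and drop the assumption. The setting,
the algorithm and the auxiliary graph above are theirs, and possible parent sets
go back to \citet{yang2022}. We know of no proof of the two theorems other than
the original one.

In that proof, the characterization of $\Kv$ is split into sufficiency and
necessity. Sufficiency distinguishes four kinds of edges and takes each through
the tests of the algorithm. Necessity distinguishes unique from non-unique
indicator sets. The non-unique case has three subcases, two of which construct an
inducing path vertex by vertex. Here the algorithm is analyzed once, with no
reference to the kind of noise, and the result is \eqref{eq:K} below.
Proposition~\ref{prop:anchor}(b) then turns rules (a) and (b) into the same
condition, so both inclusions are obtained together. We also prove that an
inducing path rules out every separating set, a standard fact that the original
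argument takes for granted.

Several ingredients are borrowed. The monotonicity \eqref{eq:mono}, the idea
behind Proposition~\ref{prop:anchor}(a), the use of the visible ancestors as a
conditioning set, and the exchange of the first edge of an inducing path all
appear in \citet[Appendix~D]{yang2024}. Proposition~\ref{prop:inducing} and the
rerouting idea in its proof are due to \citet{verma1990}; see also
\citet{richardson2002}. A single rerouting suffices here because one endpoint is
an ancestor of the other. The set $\Jv(N)$ is the closure of an attribute in the
sense of formal concept analysis \citep{ganter1999}. What we add is the use of
this closure to organize the proof, the refinement \eqref{eq:edges}, and
Example~\ref{ex:wording}.

\section{Conclusions}
We gave a short proof of both guarantees for the matching phase of LIT. A
variable is returned when it has an anchor and each of its residual noises
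reaches it by an inducing path. Its anchors are then exactly the noises that
point to it in the auxiliary graph. This description also shows why rule (b)(ii)
has to range over the residual set. As in the original theorems, the recovered
noises are taken as given, and we make no claim about the recovery phase.

\begin{thebibliography}{9}
\bibitem[Ganter and Wille(1999)]{ganter1999}
Ganter, B. and Wille, R. (1999).
\emph{Formal Concept Analysis: Mathematical Foundations}. Springer.

\bibitem[Jaber et~al.(2020)]{jaber2020}
Jaber, A., Kocaoglu, M., Shanmugam, K., and Bareinboim, E. (2020).
Causal discovery from soft interventions with unknown targets: Characterization
and learning. In \emph{Advances in Neural Information Processing Systems 33}.

\bibitem[Pearl(1988)]{pearl1988}
Pearl, J. (1988).
\emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann.

\bibitem[Richardson and Spirtes(2002)]{richardson2002}
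Richardson, T. and Spirtes, P. (2002).
Ancestral graph Markov models. \emph{The Annals of Statistics}, 30(4):962--1030.

\bibitem[Varici et~al.(2022)]{varici2022}
Varici, B., Shanmugam, K., Sattigeri, P., and Tajer, A. (2022).
Intervention target estimation in the presence of latent variables.
In \emph{Uncertainty in Artificial Intelligence}.

\bibitem[Verma and Pearl(1990)]{verma1990}
Verma, T. and Pearl, J. (1990).
Equivalence and synthesis of causal models.
In \emph{Uncertainty in Artificial Intelligence}. arXiv:1304.1108.

\bibitem[Yang et~al.(2022)]{yang2022}
Yang, Y., Nafea, M., Ghassami, A., and Kiyavash, N. (2022).
Causal discovery in linear structural causal models with deterministic relations.
In \emph{Conference on Causal Learning and Reasoning}. arXiv:2111.00341.

\bibitem[Yang et~al.(2024)]{yang2024}
Yang, Y., Salehkaleybar, S., and Kiyavash, N. (2024).
Learning unknown intervention targets in structural causal models from
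heterogeneous data. In \emph{International Conference on Artificial Intelligence
and Statistics}, PMLR 238:3187--3195. Numbering follows arXiv:2312.06091.
\end{thebibliography}

\appendix

\section{Further discussion on Example~\ref{ex:wording}}\label{app:example}
We verify that the model is T-faithful. This appendix is not used in the proofs
of the theorems. The argument applies both within each environment and to the
pooled distribution.

The map $(N_1,H)\mapsto(X_1,X_2)$ has Jacobian determinant one, and its inverse
is given by $H=X_2-X_1^2$ and $N_1=X_1-H^2$. So both pairs have everywhere
positive densities, and the invertibility assumption of the recovery phase
\citep[Assumption~1(b)]{yang2024} holds as well.

Assumption~\ref{as:faith} concerns sixteen statements. The only d-separation
among them is that of $N_1$ from $X_2$ given $\{X_1,H\}$. The corresponding
independence holds because $X_2$ is a function of $(X_1,H)$. We show dependence
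in the other fifteen.

\textbf{No conditioning variable (four statements).} We have $N_1\le X_1$ and
$H\le X_2$, while each of the four variables has full support. This settles two
pairs. For the other two, $\mathbb{E}[X_1\mid H]=H^2$, and
$\mathbb{E}[X_2\mid N_1]\ge N_1^2$ on $\{N_1>0\}$. Neither conditional
expectation is constant.

\textbf{One conditioning variable (eight statements).} Fix one coordinate of
$(N_1,H)$ or of $(X_1,X_2)$. The other coordinate of that pair is one of the
tested variables, and it has a positive conditional density. The second tested
variable is a non-constant polynomial in it, so the two are dependent.

\textbf{Two conditioning variables (three statements).} Given $(N_1,X_1)$,
$(H,X_2)$ or $(N_1,X_2)$, the possible outcomes correspond to the real roots of
\[
h^2=X_1-N_1,\qquad x^2=X_2-H,\qquad h+(N_1+h^2)^2=X_2,
\]
respectively, where $h$ is the value of $H$ and $x$ that of $X_1$. Each equation
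has even degree and a real root, and almost surely its real roots are simple.
Hence it has at least two real roots. Each has positive conditional probability,
by the change of variables formula. Either pair determines the outcome, and one
coordinate of each pair is fixed. So distinct roots give distinct values of both
tested variables, which are therefore dependent.

\section{Proofs}\label{app:proofs}
\subsection{Proof of Proposition~\ref{prop:anchor}}
(a) Let $Y$ be the first observed vertex on a directed path from $N$ to $X$. It
is a child of $N$, and $N\in\Iv(Y)\subseteq\Iv(X)$ by \eqref{eq:mono}. If the
inclusion is strict, then $Y\in\Sv(X)$ and so $N\notin\setN(X)$.

(b) The indicator set of every child of $N$ contains $N$. By (a) and
\eqref{eq:mono}, every indicator set containing $N$ includes that of a child. So
the two intersections agree. The only child of $N_t$ is $X_t$.

(c) If $N$ anchors $X$, then no indicator set containing $N$ is a proper subset
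of $\Iv(X)$, so $N\in\setN(X)$. Surviving Step 1 means that some $N\in\setN(X)$
satisfies $\Iv(X)\subseteq\Iv(Y)$ whenever $N\in\Iv(Y)$. This says that some
$N\in\setN(X)$ anchors $X$. \qed

\subsection{Proof of Theorem~\ref{th:sufficient}}
Every noise is of the form $N_t$, with the single child $X_t$. We have
$N_t\in\setN(X)$ if and only if $X\in\setX(X_t)$: one direction is
Proposition~\ref{prop:anchor}(a), and the other follows from (b) and (c). Two
targets in one class would be ancestors of each other. So the classes that
survive Step 1 are those containing a target $X_t$. This target is unique, and
the residual set of its class is $\{N_t\}$.

If $X_t$ is alone in its class, Step 2 accepts it. Otherwise, let $Y$ be any
other member. A parent $P$ of $X_t$ has $N_t\notin\Iv(P)$, so $P\in\Sv(X_t)$ by
\eqref{eq:mono}, and in particular $P\ne Y$. A path from $N_t$ to $Y$ begins with
$N_t\to X_t\to\cdots$ or with $N_t\to X_t\leftarrow P$. In either case it has a
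non-collider in $\{X_t\}\cup\Sv(X_t)$. Hence $X_t$ satisfies \eqref{eq:C1}. The
variable $Y$ does not, because $N_t$ and $X_t$ are adjacent. \qed

\subsection{Proof of Proposition~\ref{prop:inducing}}
(i)$\Rightarrow$(ii). Let $\pi$ be an inducing path from $N$ to $X$, and let
$\Zv$ be a set of other visible vertices. Let $V$ be the first vertex of $\pi$
that has a directed path $\rho$ to $X$ containing no vertex of $\Zv$. It exists
because $X$ qualifies. Follow $\pi$ up to $V$, and then follow $\rho$. No earlier
vertex of $\pi$ lies on $\rho$, so this is a path. Its non-colliders are hidden
or lie on $\rho$, so they are outside $\Zv$. Each of its colliders is a collider
of $\pi$ that precedes $V$. Since $N\in An(X)$, such a collider has a directed
path to $X$, and that path meets $\Zv$ by the choice of $V$. So the new path is
open given $\Zv$.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Take a path from $N$ to $X$ that is open given $\Av$. Its
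colliders are ancestors of $\Av$, and hence of $X$. From any non-collider, we can
follow arrows along the path until we reach a collider or an endpoint. So the
non-colliders are ancestors of $X$ too. As they are outside $\Av$, they are
hidden. Thus the path is inducing. \qed

\subsection{Proof of Theorem~\ref{th:latent}}
Call $X\in\Ov$ \emph{linked} if every noise in $\setN(X)$ has an inducing path to
$X$.

\textbf{The algorithm.} The conditioning sets in \eqref{eq:C2} consist of visible
vertices. For each $N\in\setN(X)$, the set $\Av$ of
Proposition~\ref{prop:inducing} is one of them, by \eqref{eq:mono}. So, by that
proposition and Assumption~\ref{as:faith}, \eqref{eq:C2} fails exactly when $X$
is linked. A variable that is alone in its class is a child of all its residual
noises by Proposition~\ref{prop:anchor}(a), so it is linked. With
Proposition~\ref{prop:anchor}(c), we obtain
\begin{equation}\label{eq:K}
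\Kv=\{X\in\Ov: X\text{ has an anchor and is linked}\}.
\end{equation}
We now show that $Ch_{\aux}(N)$ consists of the linked variables anchored by $N$.

\textbf{Rule (b).} Let $N$ be the noise of a latent target. By
Proposition~\ref{prop:anchor}(b), rule (b)(i) retains exactly the children
anchored by $N$. If $N$ anchors any variable, then it anchors a child, by parts
(c) and (a) of that proposition. So rule (b)(ii) visits exactly the variables
anchored by $N$. They all have the same residual set, so the rule leaves an edge
to exactly the linked ones, in whatever order it is applied.

\textbf{Rule (a).} Let $X_t\in\TOv$. By Proposition~\ref{prop:anchor}(b),
$N_t\to X$ is an edge of $\aux$ exactly when $N_t$ anchors $X$ and has an
inducing path to $X$. This includes the original edge $N_t\to X_t$. Suppose that
$N_t$ anchors $X$. If $X$ is linked, such a path exists because
$N_t\in\setN(X)$.

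Conversely, let $\pi$ be such a path, and let $M\ne N_t$ belong to
$\setN(X)=\setN(X_t)$. Proposition~\ref{prop:anchor}(a) gives a child
$Y\in An(X_t)$ of $M$ with $N_t\in\Iv(Y)$. Then $Y$ is also a descendant of
$X_t$, so $Y=X_t$. The path $\pi$ begins with $N_t\to X_t$, and it avoids the
visible parentless vertex $M$. Follow a directed path with hidden interior from
$M$ toward $X_t$ until it first meets $\pi$, and then follow $\pi$ to $X$. The
meeting vertex is either a hidden ancestor of $X$, or $X_t$ entered by an
arrowhead as on $\pi$. So the new path is inducing, and $X$ is linked.

Together with \eqref{eq:K}, this proves \eqref{eq:edges}. Every member of $\Kv$
has an anchor, so the union of the sets in \eqref{eq:edges} is $\Kv$. Finally, no
rule deletes an edge $N_t\to X_t$, so $\TOv\subseteq\Kv$. \qed

\end{document}
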